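# Mobility Offer Allocation with Reserve Vehicles: The Exact Threshold of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knopp, Biesinger and Prandtstetter showed that mobility offer allocation admits no approximation factor unless P = NP. We determine how many additional vehicles remove this obstacle. Fix $k\ge2$ and $m\ge1$. Suppose that costs are nonnegative, every demand has at most $k$ offers that need a vehicle, and every vehicle class has $m$ vehicles. An algorithm may use $\ell\ge m$ vehicles per class and is compared with the optimum for $m$. For $\ell\le km-2$, no approximation factor is possible unless P = NP, even with a single class. For $\ell=km-1$, a factor equal to the number of demands is possible, while every constant factor is NP-hard under the Unique Games Conjecture. For $\ell\ge km$, a constant factor is possible. If demands have at most $k$ offers in total, the best factor at $\ell=km-1$ is exactly $k$, assuming the same conjecture and P ≠ NP.

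## 1 Introduction

A company that pools its cars must decide how each requested trip is made. A trip comes with a list of offers, such as a pool car at one of several times, or a taxi. Knopp, Biesinger and Prandtstetter [13] formalized this task as the Mobility Offer Allocation Problem (MOAP). Their Theorem 1 states that the MOAP cannot be approximated within any factor unless P = NP.

### 1.1 Short Offer Lists and Reserve Vehicles

The proof of that theorem allows arbitrarily long offer lists and treats the fleet size as rigid. In practice, a traveler may accept only a few alternatives, and the company may keep vehicles in reserve. We therefore ask how large the reserve must be, for lists of a given length, before any guarantee on the cost becomes possible.

### 1.2 Related Work

With one vehicle, deciding whether all demands can be served is polynomial for two intervals per demand and NP-complete for three; see Nakajima and Hakimi [14] and Keil [10]. Minimizing the number of identical vehicles is known as discrete machine minimization. Randomized rounding gives the ratio $O(\log n/\log\log n)$ for $n$ jobs [15].

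The closest earlier work is by Chuzhoy and Naor [4]. They prove an $\Omega(\log\log n)$ lower bound for that problem unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Like them, we use recursively nested intervals. Their jobs have many intervals, and their result does not locate the threshold for a given list length. Our results concern fixed parameters and give no bound that grows with $n$.

We also use ideas from promise constraint satisfaction. Lemma 3 extends the argument on minimal sets behind the hardness of $(2+\varepsilon)$-SAT, due to Austrin, Guruswami and Håstad [2]. Our tie-breaking for linear programs follows Brakensiek and Guruswami [3]. Lemma 1 is a standard decoding step, as in [5]. The use of Russo's formula with Friedgut's theorem comes from Dinur and Safra [6] and Khot and Regev [12].

### 1.3 Contributions and Structure of this Paper

For all fixed $k\ge2$ and $m\ge1$, and nonnegative costs, we obtain the following approximation factors. Here $D$ is the set of demands. Lower bounds assume P ≠ NP, and those marked † also assume the Unique Games Conjecture.

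| Vehicles allowed per class | At most $k$ vehicle offers per demand | At most $k$ offers in total per demand |
|---|---|---|
| $m\le\ell\le km-2$ | no factor | no factor |
| $\ell=km-1$ | $\lvert D\rvert$, but no constant† | $k$, but no smaller constant† |
| $\ell\ge km$ | at most $km+1$ | at most $k$ |

For $m=1$ and $k\ge3$, the first row strengthens Theorem 1 of [13]. Its conclusion holds for one vehicle and $k$ vehicle offers per demand, even if the algorithm receives $k-2$ copies of the vehicle. It fails for $k-1$ copies.

Section 2 defines the problem and recalls the hardness results we need. Section 3 shows how intervals can simulate packing constraints that have no interval structure. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2 Problem Description

We first specify the model and then the problems from which we reduce. Throughout, $k\ge2$ and $m\ge1$ are fixed, and $[n]=\{1,\dots,n\}$.

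### 2.1 Formal Problem Description

We use the version with vehicle classes from [13]. Each demand $d\in D$ has its own set $O_d$ of offers. An offer $o$ has a rational cost $c_o\ge0$. A *vehicle offer* names a class and a half-open journey interval. Any other offer needs no vehicle and is called a *taxi offer*. Every class has $m$ vehicles, so $m=1$ is the basic MOAP.

A *selection* contains exactly one offer of each demand. Its *load* is the largest number of selected offers of one class whose intervals share a point. Since interval graphs are perfect, a selection can be served with $\ell$ vehicles per class exactly when its load is at most $\ell$. An instance is *feasible* if some selection has load at most $m$. The least cost of such a selection is OPT.

An *$(\alpha,\ell)$-algorithm* runs in polynomial time and returns, on every feasible instance, a selection of load at most $\ell$ and cost at most $\alpha\cdot\mathrm{OPT}$. The factor $\alpha$ may depend on the instance size. An instance is *$k$-bounded* if every demand has at most $k$ vehicle offers. It is *strictly $k$-bounded* if every demand has at most $k$ offers in total.

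### 2.2 Projection Games

A *game* consists of a bipartite multigraph with sides $U$ and $W$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e$. All vertices of $U$ have the same positive degree. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* is the largest fraction of edges satisfied by one labeling.

**Label Cover** [1, 7, 16]. For every $\gamma>0$, a 3-CNF formula can be turned in polynomial time into a game whose degrees and alphabet size are bounded in terms of $\gamma$. The value is $1$ if the formula is satisfiable and at most $\gamma$ otherwise.

**Unique Games Conjecture** [11], in the equivalent form of [12]. For all $\zeta,\gamma>0$, a 3-CNF formula can be turned in polynomial time into a game with constant alphabet size and bijective maps $\pi_e$, as follows. If the formula is satisfiable, one labeling satisfies all edges at each of at least $(1-\zeta)|U|$ vertices of $U$. Otherwise, the value is at most $\gamma$.

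A proof of the conjecture has been announced in [18]. We keep it as an explicit hypothesis, needed only for Theorem 2.

**Lemma 1.** *Let $M,C\ge1$ be integers, and let a game have value less than $\beta/(MC^2)$. Suppose that at least $\beta|U|$ vertices $u\in U$ carry a list $X_u\subseteq\Sigma$ with $|X_u|\le C$. Then there are a vertex $w$ and edges $e_i=(u_i,w)$, $i\in[M]$, not necessarily distinct, such that all $u_i$ carry lists and the sets $\pi_{e_i}(X_{u_i})$ are pairwise disjoint.*

*Proof.* If a list is empty, repeat one edge of its vertex $M$ times. Otherwise, suppose that the claim fails. At each $w$, take a maximal set of edges with pairwise disjoint projected lists. The union $H_w$ of these projections has at most $MC$ labels and meets every projected list at $w$.

Label $u$ uniformly from $X_u$ and $w$ uniformly from $H_w$, independently, wherever these sets exist and are nonempty. Each edge at a vertex with a list is satisfied with probability at least $1/(MC^2)$. This contradicts the bound on the value. ∎

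## 3 Conflict Graphs

All our hard instances have one vehicle class, and their conflicts are described by a forest.

### 3.1 Forest Instances

In a *forest instance*, the vehicle offers are the non-root nodes of a rooted forest. The interval of a node runs from its entry time to its exit time in a depth-first traversal. Two intervals overlap exactly when one node is an ancestor of the other. Hence the load is the largest number of selected offers on a path going down from a root.

### 3.2 Unfolding Rows into Trees

A *system* consists of Boolean variables, clauses and rows. A *clause* is a $k$-tuple of variables, and it is satisfied if one of its entries is true. A *row* is a nonempty sequence of at most $km$ variables. Entries may repeat and are counted with multiplicity. Rows play the role of packing constraints.

The *unfolding* of a system starts with one root for each row. A node of depth $t$ in the tree of row $P$ *waits for* entry $t+1$ of $P$, provided $t<|P|$. The forest then grows in rounds.

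In one round, consider every clause $(y_1,\dots,y_k)$ and every tuple $(h_1,\dots,h_k)$ of nodes present before the round such that $h_i$ waits for $y_i$. For each such choice, create a demand with $k$ offers. Its $i$-th offer is a new child of $h_i$ and *represents* $y_i$.

For a constant number of rounds, this takes polynomial time. Every path down from the root of $P$ represents a prefix of $P$.

**Lemma 2.** *Consider the unfolding of a system with $r$ rounds.*

1. *For every assignment satisfying all clauses, there is a selection whose load in the tree of each row $P$ is at most the number of true entries of $P$.*
2. *Let $K,N\ge1$. Suppose that there are at most $KN$ rows and that each variable occurs in at most $K$ clauses. Suppose also that every assignment with a false entry in each row violates at least $N/2$ clauses. If $r>2K^2km$, then every selection has load $|P|$ in the tree of some row $P$.*

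*Proof.* For part 1, select from each demand an offer representing a true variable.

For part 2, suppose that a selection has load less than $|P|$ in the tree of every row $P$. Call a node *full* if all offers on the path from its root to it, including the node itself, are selected. Roots are full, and every full node waits for a variable. For each row we keep a pointer to a full node of its tree, initially the root. After step $t$, all pointers will be at nodes present after round $t$.

In step $t+1$, declare a variable false if some pointer waits for it, and true otherwise. Every row has a false entry, so at least $N/2$ clauses are violated. For each violated clause, choose one waiting pointer per entry. Round $t+1$ created a demand for this clause and this tuple. Its selected offer is a full child of one of the chosen pointers.

A pointer waits for one variable, so at most $K$ clauses supply it with a child in this way. We can therefore move at least $N/(2K)$ pointers one level down. After $r$ steps there have been more than $KNkm$ moves. This exceeds the total length of the rows, a contradiction. ∎

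### 3.3 Example

Take the clauses $(a,b),(b,c),(a,c)$ and the rows $(a,b),(b,c),(c,a)$. The three roots wait for $a$, $b$ and $c$. Suppose that the first-round demand of clause $(a,b)$ is served in the first tree, whose pointer then waits for $b$.

A second-round demand of clause $(b,c)$ has one offer below that pointer and one below the third root. To avoid load two, it must use the latter, and the third pointer then waits for $a$. Now a third-round demand of clause $(a,b)$ has both offers below selected offers, so load two is forced.

## 4 Complexity

We prove two lemmas on set families, turn them into a reduction, and derive both lower bounds from it.

### 4.1 Dense Families

A family $\mathcal F$ of subsets of a finite set $\Omega$ is *dense* if it is closed under supersets and every partition of $\Omega$ into $k$ possibly empty parts has a part in $\mathcal F$. It *packs around* $Y\subseteq\Omega$ if it has $km-1$ members, repetitions allowed, which together with $Y$ cover no point more than $m$ times.

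**Lemma 3.** *Let $\mathcal F$ be dense, let $Y,Z\subseteq\Omega$, and suppose that $Z\notin\mathcal F$. Then $\mathcal F$ packs around $Y$, or there is $X\subseteq\Omega\setminus(Y\cup Z)$ with $|X|<km$ and $Y\cup X\in\mathcal F$.*

*Proof.* Start with $N_1=Z\setminus Y$ and $N_2=\dots=N_{k-1}=\emptyset$. None of these sets is in $\mathcal F$. As long as possible, add an unused point of $\Omega\setminus Y$ to some $N_i$ so that $N_i$ stays outside $\mathcal F$. Let $X$ be the set of points of $\Omega\setminus Y$ that remain unused. It is disjoint from $Z$. Density gives $Y\cup X\in\mathcal F$, and maximality gives $N_i\cup\{x\}\in\mathcal F$ for all $i$ and all $x\in X$.

If $|X|<km$, we are done. Otherwise, choose distinct points $x_{ij}\in X$ for $i\in[k-1]$ and $j\in[m]$. Take the $(k-1)m$ sets $N_i\cup\{x_{ij}\}$ and $m-1$ copies of $Y\cup X$. These $km-1$ members cover each point of $Y$ exactly $m-1$ times and every other point at most $m$ times. ∎

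Let $\mathcal B$ be a family of subsets of $[n]$ and let $C\ge1$ be an integer. Call $(n,\mathcal B,C)$ *admissible* if, for every finite $\Sigma$, every dense family on $[n]\times\Sigma$ has a member of size at most $C$ or packs around $B\times\Sigma$ for some $B\in\mathcal B$.

Lemma 3 with $Y=Z=\emptyset$ shows that $(1,\{\emptyset\},km)$ is admissible. This suffices for Theorem 1. Theorem 2 needs large sets $B$.

**Lemma 4.** *For every $0<\varepsilon<1/k$, there is an admissible triple with $\mathcal B=\{B\subseteq[n]:|B|\ge(1/k-\varepsilon)n\}$.*

*Proof.* Put
$$s=k^2m,\qquad t=\lceil 2km/\varepsilon\rceil>s,\qquad C=s\binom ts,$$
and let $n\ge2C/\varepsilon$ be a multiple of $kt$. Suppose that a dense family $\mathcal F$ satisfies neither alternative. Split $[n]$ into $k$ blocks of size $n/k$.

We choose sets $X(B)$ in stages $i=1,\dots,k$. In stage $i$, delete from block $i$ the first coordinates of all points in the sets $X(B)$ of earlier stages. Split the remainder into $t$ pieces of size at most $n/(kt)$. A *candidate* of stage $i$ is the union of all but $s$ of these pieces. For each candidate $B$ in turn, apply Lemma 3 with $Y=B\times\Sigma$ and with $Z$ the union of all sets $X(\cdot)$ chosen so far. Let $X(B)$ be the resulting set.

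These applications are valid. There are at most $k\binom ts$ candidates overall, so $|Z|\le C$ and hence $Z\notin\mathcal F$. Moreover,
$$|B|\ge \frac nk-C-\frac{sn}{kt}\ge\Big(\frac1k-\varepsilon\Big)n,$$
so $\mathcal F$ does not pack around $B\times\Sigma$.

Now choose one candidate $B_i$ from each stage, in the order $i=k,\dots,1$. The sets $X(B_j)$ with $j>i$ contain fewer than $s$ points in total. We can thus choose $B_i$ to avoid all their first coordinates.

The members $A_i=(B_i\times\Sigma)\cup X(B_i)$ of $\mathcal F$ are pairwise disjoint. Indeed, the $B_i$ lie in different blocks, and the sets $X(B_i)$ are disjoint by the choice of $Z$. Further, $X(B_j)$ misses $B_i\times\Sigma$ by the deletion if $j<i$, and by the choice of $B_i$ if $j>i$.

Taking $m-1$ copies of $A_1$ and $m$ copies of every other $A_i$ shows that $\mathcal F$ packs around $B_1\times\Sigma$, a contradiction. ∎

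### 4.2 Hardness Below the Threshold

**Lemma 5.** *Fix an admissible triple $(n,\mathcal B,C)$ and $M\in\{km-1,km\}$. From a 3-CNF formula $\Phi$, one can compute in polynomial time a forest instance in which each demand consists of $k$ vehicle offers. Each tree either has a type $B\in\mathcal B$ and depth at most $km-1$, or is a cross tree of depth at most $M$. Moreover:*

1. *If $\Phi$ is satisfiable, then for every $a\in[n]$ there is a selection of load at most $m$ that has load at most $m-1$ in every tree whose type contains $a$.*
2. *Otherwise, every selection has load $km-1$ in a tree with a type, or load $M$ in a cross tree.*

*Proof.* Take the Label Cover game of $\Phi$ with $\gamma<1/(2MC^2)$, and put $\Omega=[n]\times\Sigma$. For $A\subseteq\Omega$, let $\bar A\subseteq\Sigma$ be its set of second coordinates. We define a system with a variable $y_{u,A}$ for every $u\in U$ and $A\subseteq\Omega$.

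- The *clauses* are the tuples $(y_{u,A_1},\dots,y_{u,A_k})$ in which the $A_i$ partition $\Omega$, with empty parts allowed.
- The *rows of type $B$* are the sequences $(y_{u,A_1},\dots,y_{u,A_{km-1}})$ in which the $A_i$, together with $B\times\Sigma$, cover no point more than $m$ times. Rows of different types count as different rows.
- The *cross rows* are the sequences $(y_{u_1,A_1},\dots,y_{u_M,A_M})$ for which there are edges $e_i=(u_i,w)$ with a common end $w$, not necessarily distinct, such that the sets $\pi_{e_i}(\bar A_i)$ are pairwise disjoint.

The degrees and $|\Omega|$ are bounded by constants. Hence, for a constant $K$, there are at most $K|U|$ rows and each variable occurs in at most $K$ clauses. Our instance is the unfolding with $2K^2km+1$ rounds.

*Case 1: $\Phi$ is satisfiable.* Let $\sigma$ satisfy all edges. Make $y_{u,A}$ true exactly when $(a,\sigma(u))\in A$. All clauses are satisfied. A row of type $B$ has at most $m$ true entries, and at most $m-1$ if $a\in B$. A cross row has at most one true entry, since a true entry puts $\sigma(w)$ into its projected set. Lemma 2(1) gives the selection.

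*Case 2: $\Phi$ is unsatisfiable.* Consider an assignment with a false entry in every row. Suppose that at least half of the vertices $u\in U$ have all their clauses satisfied. For such a vertex, the supersets of the sets $A$ with $y_{u,A}$ true form a dense family.

This family cannot pack around $B\times\Sigma$ for any $B\in\mathcal B$. If it did, shrinking the $km-1$ members to true sets would give a row without a false entry. By admissibility, some $y_{u,A_u}$ with $|A_u|\le C$ is true. Lemma 1, applied to the lists $\bar A_u$, now gives a cross row without a false entry, a contradiction.

Thus at least $|U|/2$ clauses are violated, and Lemma 2(2) applies with $N=|U|$. ∎

**Theorem 1.** *Let $m\le\ell\le km-2$. If P ≠ NP, then there is no $(\alpha,\ell)$-algorithm for $k$-bounded instances, whatever the factor $\alpha$. This holds already for forest instances with one class and at most $km-1$ vehicle offers active at any time. One may further require either that the instance is strictly $k$-bounded or that every demand has a taxi offer.*

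*Proof.* Apply Lemma 5 with $(1,\{\emptyset\},km)$ and $M=km-1$, and give all offers cost zero. If $\Phi$ is satisfiable, the instance is feasible with $\mathrm{OPT}=0$. Otherwise, every selection has load $km-1>\ell$.

Thus $\Phi$ is satisfiable exactly when the algorithm returns, within its time bound, a selection of cost zero and load at most $\ell$. This remains true after a taxi offer of cost one is added to each demand. ∎

### 4.3 Hardness at the Threshold

With $km-1$ vehicles, a tree with a type can be filled without exceeding the limit. We will attach such trees below offers whose only alternative is an expensive taxi.

Let $\mu_p$ be the distribution of a random subset that contains each point independently with probability $p$. The next lemma is a standard consequence of two published results.

**Lemma 6.** *For $0<p<q<1$ and $\delta,\eta\in(0,1)$, there is an integer $C'\ge1$ with the following property. If a family $\mathcal F$ on a finite set is closed under supersets and $\mu_p(\mathcal F)\ge\delta$, then some set $J$ with $|J|\le C'$ satisfies*
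$$\Pr_{S\sim\mu_q}[S\cup J\in\mathcal F]\ge1-\eta.$$

*Proof.* By Russo's formula [17], the derivative of $\mu_t(\mathcal F)$ in $t$ is the total influence of $\mathcal F$ under $\mu_t$. It is therefore at most $1/(q-p)$ for some $t\in[p,q]$.

Friedgut's theorem [8], in the biased form used in [6], then gives a set $J$ and a family $\mathcal G$, with membership depending only on $S\cap J$, such that $\mu_t(\mathcal F\triangle\mathcal G)\le\eta\delta/2$. Here $|J|$ is bounded in terms of $p,q,\delta,\eta$.

Since $\mu_t(\mathcal G)\ge\delta/2$, we have $\mu_t(\mathcal F\mid\mathcal G)\ge1-\eta$. Hence $\mu_t(\mathcal F\mid S\cap J=J_0)\ge1-\eta$ for some $J_0\subseteq J$. Replacing $J_0$ by $J$ and $t$ by $q$ does not decrease this probability. ∎

**Theorem 2.** *Assume the Unique Games Conjecture and P ≠ NP. The following statements hold already for forest instances with one class.*

1. *For no constant $\alpha$ is there an $(\alpha,km-1)$-algorithm for $k$-bounded instances, even if every demand has a taxi offer.*
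2. *For no constant $\alpha<k$ is there an $(\alpha,km-1)$-algorithm for strictly $k$-bounded instances.*

*Proof.* Put $j=k$ for part 1 and $j=k-1$ for part 2. Fix a rational $0<\varepsilon<1/(2k)$, and take $(n,\mathcal B,C)$ from Lemma 4. Set
$$p=1/k-2\varepsilon,\qquad q=1/k-\varepsilon,\qquad \eta=2^{-n-2}.$$
Take $C'$ from Lemma 6 with $\delta=\varepsilon/k$, and put $M'=\lceil q^{-C'}\eta^{-2}\rceil$.

Given $\Phi$, compute the instance $H$ of Lemma 5 with $M=km$. From the same formula, compute a unique game with $\zeta=\varepsilon$ and $\gamma<\varepsilon/(M'C'^2)$. From here on, $U$, $W$, $\Sigma$ and $\pi_e$ refer to the unique game.

Let $\nu$ be the product distribution on maps $s:\Sigma\to\{0,\dots,j\}$ in which each nonzero value has probability $p$. For every $u\in U$ and every $s$, create a demand $(u,s)$. It has a taxi offer of cost $\nu(s)/|U|$ and $j$ vehicle offers of cost zero. Its $i$-th vehicle offer $z$ carries the set $S(z)=s^{-1}(i)$. All these vehicle offers are children of one root.

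A *test* consists of a vertex $w\in W$, a map $\varphi:\Sigma\to[n]$, and one such offer $z_B$ for each $B\in\mathcal B$. We require that $z_B$ belongs to a vertex $u$ with an edge $e=(u,w)$ such that
$$\pi_e(S(z_B))\subseteq\varphi^{-1}(B).\tag{1}$$
There are polynomially many tests. For each test, add a fresh copy of $H$ with costs zero, and identify the roots of its trees of type $B$ with $z_B$. Cross trees keep their own roots. In part 1, also give every demand of every copy a taxi offer of cost one.

*Case 1: $\Phi$ is satisfiable.* Take the promised labeling $\sigma$. If all edges at $u$ are satisfied and $i=s(\sigma(u))$ is nonzero, serve $(u,s)$ by its $i$-th vehicle offer. Otherwise, use its taxi.

For a test, put $a=\varphi(\sigma(w))$. If $z_B$ is selected, then (1) gives $a\in B$. In this copy of $H$, use the selection of Lemma 5(1) for $a$. The overall load is at most $m$, so
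$$\mathrm{OPT}\le1-jp+\varepsilon\le1-j/k+(2k+1)\varepsilon.\tag{2}$$

*Case 2: $\Phi$ is unsatisfiable.* We show that every selection of cost at most $1-2\varepsilon$ has load at least $km$. Such a selection uses no taxi in a copy of $H$.

Let $\rho_u$ be the $\nu$-probability that $(u,s)$ is served by a vehicle. The average of $\rho_u$ is at least $2\varepsilon$, so $\rho_u\ge\varepsilon$ for at least $\varepsilon|U|$ vertices. For such a vertex, let $\mathcal F_u$ consist of all supersets of the sets carried by its selected offers. Each $s^{-1}(i)$ has distribution $\mu_p$, and hence $\mu_p(\mathcal F_u)\ge\varepsilon/k$. Let $J_u$ be given by Lemma 6.

Lemma 1 yields a vertex $w$ and edges $e_i=(u_i,w)$, $i\in[M']$, for which the sets $I_i=\pi_{e_i}(J_{u_i})$ are pairwise disjoint. Put $\mathcal F=\bigcup_i\pi_{e_i}(\mathcal F_{u_i})$. Since the maps are bijections, $\mathcal F$ is closed under supersets, and $\Pr[S\notin\mathcal F\mid I_i\subseteq S]\le\eta$ for $S\sim\mu_q$. Consider
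$$Q=\frac1{M'}\sum_{i=1}^{M'}q^{-|I_i|}\,\mathbf 1[I_i\subseteq S].$$
The summands are independent, so $Q$ has mean $1$ and variance at most $q^{-C'}/M'\le\eta^2$. Therefore
$$\Pr[S\notin\mathcal F]\le\mathbb E\big[Q\,\mathbf 1[S\notin\mathcal F]\big]+\mathbb E|Q-1|\le2\eta=2^{-n-1}.$$

Choose $\varphi:\Sigma\to[n]$ uniformly. For $B\in\mathcal B$, the set $\varphi^{-1}(B)$ has distribution $\mu_{|B|/n}$, and $|B|/n\ge q$. By a union bound, some $\varphi$ has $\varphi^{-1}(B)\in\mathcal F$ for all $B\in\mathcal B$. Thus there is a test in which every $z_B$ is selected.

Apply Lemma 5(2) to its copy of $H$. Either a cross tree has load $km$, or a path with $km-1$ selected offers lies below a selected offer $z_B$. In both cases, the load is at least $km$.

Together with (2), this shows that an $(\alpha,km-1)$-algorithm decides $\Phi$ whenever
$$\alpha\le\frac{1-2\varepsilon}{1-j/k+(2k+1)\varepsilon}.$$
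As $\varepsilon\to0$, the right side tends to infinity for $j=k$ and to $k$ for $j=k-1$. ∎

## 5 Solution Approaches

The algorithms round the linear relaxation of the clique model in [13]:
$$\min\sum_o c_ox_o\quad\text{subject to}\quad\sum_{o\in O_d}x_o=1\ \ (d\in D),\qquad\sum_{o\in K}x_o\le m,\qquad x\ge0.$$
Here $K$ ranges over the maximal cliques of the interval graph of each class. These can be listed in polynomial time [9].

**Theorem 3.** *For any number of classes, there are*

1. *a $(k,km-1)$-algorithm for strictly $k$-bounded instances,*
2. *a $(|D|,km-1)$-algorithm for $k$-bounded instances, and*
3. *a $(km+1,km)$-algorithm for $k$-bounded instances.*

*Proof.* For part 1, number the offers $1,\dots,N$. For each $i$, solve two linear programs to find a cheapest solution $x^{(i)}$ of the relaxation with $x^{(i)}_i\in\{0,1\}$. If there is none, the instance is infeasible and we stop. On a feasible instance, each $x^{(i)}$ costs at most OPT.

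Start with $x=x^{(1)}$. For $i=2,\dots,N$, replace $x$ by $(1-\theta)x+\theta x^{(i)}$. Choose $\theta\in\{0,1/N,\dots,1\}$ so that none of the first $i$ coordinates equals $1/k$. Each of these coordinates is affine in $\theta$ and differs from $1/k$ at $\theta=0$ or at $\theta=1$. It thus excludes at most one of the $N+1$ values.

Every demand now has an offer with $x_o>1/k$, and we select one. The cost is at most $k\cdot\mathrm{OPT}$. Each clique contains fewer than $km$ selected offers.

For part 2, try every offer cost $\tau$. Delete all offers that cost more than $\tau$, and serve by taxi each demand that still has a taxi offer. Apply part 1 to the other demands. Return the cheapest selection found. If $\tau$ is the largest cost in an optimal selection, the attempt succeeds and costs at most $|D|\tau\le|D|\cdot\mathrm{OPT}$.

For part 3, keep only a cheapest taxi offer of each demand, and solve the relaxation. Select the taxi if its value is at least $1/(km+1)$. Otherwise, some vehicle offer has value greater than $m/(km+1)$, and we select it. The cost is at most $(km+1)\cdot\mathrm{OPT}$. Each clique contains fewer than $km+1$ selected offers. ∎

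## 6 Conclusion and Outlook

With at most $k$ vehicle offers per demand and $m$ vehicles per class, a cost guarantee first becomes possible at $km-1$ vehicles per class, unless P = NP. Under the Unique Games Conjecture, a constant guarantee needs exactly one more. We have not determined the best constant for $\ell\ge km$. Our reductions also use journeys of very different durations, and it remains open whether a smaller reserve suffices when all durations are comparable.
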